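# PORTFOLIO CHOICE WITH MUTUALLY EXCITING JUMPS: DIMENSION-FREE BOUNDS ON HEDGING AND COMPUTATION

Claude

*Autonomous unpublished manuscript*

We study the infinite-horizon consumption-portfolio problem of an investor with constant relative risk aversion $\gamma>1$, when $n$ assets carry Brownian risk and $m$ sources of jumps excite one another as a linear Hawkes process with exponential decay. We assume that the coefficients are bounded source by source, that jump exposures can be taken at bounded Brownian variance, and that the investor limits his loss from any one jump. We show that his total demand for hedging contagion is bounded, whatever the size of the market. We also show that each decision of an $\varepsilon$-optimal policy can be computed from $C\varepsilon^{-C}$ short simulations and static convex problems, where $C$ does not depend on $n$, $m$, the excitation network or the current state.

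**1. Introduction.** Crashes come in clusters. A large loss in one market makes further losses more likely, there and elsewhere, for some time afterwards. The mutually exciting processes of Hawkes (1971) describe this pattern well [see Aït-Sahalia, Cacho-Diaz and Laeven (2015)]. For an investor, a jump then has two effects: it changes his wealth, and it changes his future opportunities.

Aït-Sahalia, Cacho-Diaz and Hurd (2009) dealt with the first effect. They solved the problem of Merton (1971) for constant jump intensities, with the aim of handling very many assets, and they closed by proposing self-exciting jumps as the next step. Aït-Sahalia and Hurd (2016) formulated that model and solved it for log utility, for which the second effect plays no role. For power utility they showed formally that the investor holds the constant-intensity portfolio, evaluated at distorted intensities. The distortion depends on the solution of a nonlinear, nonlocal equation in $m$ variables, and the cost of solving it on a grid is exponential in $m$. As far as we know, no method has been shown to solve this problem at a cost polynomial in both $m$ and the inverse of the error.¹

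This paper gives such a method. We take $\gamma>1$, impose the bounds of Assumption 1 and the position limit (5), and obtain three results. Their constants depend only on $\gamma$ and on those bounds. The network need not be sparse, symmetric, of low rank or weakly coupled, and the intensities need not be stationary.

- The distorted portfolio is optimal, and the optimal consumption-wealth ratio is within a constant factor of an explicit function (Theorem 1).
- The distortion is bounded in Euclidean norm, summed over all $m$ sources. For a relative loss of $\varepsilon$, it can be confined to a fixed subspace of dimension $C\varepsilon^{-3}$ (Theorem 2).
- Each decision of an $\varepsilon$-optimal policy can be computed in $C\varepsilon^{-C}$ elementary steps (Theorem 3). A step is the simulation of a path with $O(m)$ expected jumps, or the solution of an explicit convex problem in $m$ variables, which we treat as exact.

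The economic reason is as follows. If the excitation matrix moves the intensities in many directions, it creates many predictable departures from the intensities that prices reflect. An investor with $\gamma>1$ responds to such opportunities by consuming faster, which shortens the horizon over which he cares about contagion. When the matrix has few important directions his horizon can be long, but then only those directions need hedging.

The algorithm is built from familiar parts: policy iteration [Howard (1960)], whose relation to Newton's method is due to Puterman and Brumelle (1979); policy evaluation by simulation [Tesauro and Galperin (1996)]; and regression on martingale increments [Bouchard and Touzi (2004)]. Nesting these directly would cost a power of $m$ in every round. Our estimates show that the number of simulations in a round need depend only on the accuracy sought in that round. Since the error is squared from one round to the next, the product of these numbers is polynomial in the final accuracy.

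Section 2 sets out the model. Section 3 derives the optimal policies, and Section 4 bounds the hedging demand. Section 5 constructs and analyzes the algorithm. Section 6 concludes.

---

¹ When risk premia are proportional to intensities, affine methods apply, as in Liu, Longstaff and Pan (2003). Bo, Capponi and Chen (2019) characterize optimal portfolios under default contagion by a recursive system of equations. The Monte Carlo formulas of Detemple, Garcia and Rindisbacher (2003) concern complete markets, and the regression method of Brandt et al. (2005) depends on a choice of basis functions. Recent numerical work includes Bielecki, Mastrolia and Yan (2026) on controlled Hawkes processes and Huh, Kim and Jeong (2026) on policy iteration for portfolios. Multilevel Picard methods [Hutzenthaler, Jentzen and Kruse (2022)] have polynomial cost for semilinear heat equations under Lipschitz bounds that are uniform in the dimension. Here the nonlinearity involves $m$ nonlocal differences, and the total jump intensity is at least of order $m$. Sparse sampling [Kearns, Mansour and Ng (2002)] has a cost independent of the number of states, but exponential in the number of decision dates.

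## 2. The model.

2.1. *Asset returns and contagion.* A riskless asset earns the rate $r$, and $n$ risky assets follow

$$
\frac{dS_{i,t}}{S_{i,t-}}=(r+R_i)\,dt+\sum_{j=1}^n\sigma_{ij}\,dW_{j,t}+\sum_{l=1}^m J_{il}Z_{l,t}\,dN_{l,t}. \tag{1}
$$

Here $W$ is a standard Brownian motion, $\Sigma=\sigma\sigma'$ is nonsingular and $J$ has rank $m$. The counting processes $N_l$ have no common jumps, and their intensities satisfy

$$
d\lambda_t=\alpha(\bar\lambda-\lambda_t)\,dt+D\,dN_t,\qquad \lambda_0\in\mathbb S=\{\lambda:\lambda\ge\bar\lambda\}. \tag{2}
$$

The matrix $\alpha$ is diagonal. The excitation matrix $D$ has nonnegative entries, columns $d_l$ and Frobenius norm $\|D\|_F$. For each $l$, the jump sizes $Z_{l,t}$ are i.i.d. and nonnegative, with mean one and essential supremum $\bar z_l$, and $J_{il}\bar z_l>-1$. The sizes, $W$ and $N$ are independent.

2.2. *Separating the jump exposures.* We use the decomposition of Aït-Sahalia, Cacho-Diaz and Hurd (2009), taken in the inner product defined by $\Sigma$. Put

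$$
A=(J'\Sigma^{-1}J)^{-1},\qquad p=-AJ'\Sigma^{-1}R,\qquad R^\perp=R+Jp. \tag{3}
$$

Portfolio weights $\omega$ with jump exposures $x=J'\omega$ can be written as $\omega=\Sigma^{-1}JAx+\omega^\perp$, where $J'\omega^\perp=0$. Then

$$
\omega'R=-p'x+\omega^{\perp\prime}R^\perp,\qquad \omega'\Sigma\omega=x'Ax+\omega^{\perp\prime}\Sigma\omega^\perp. \tag{4}
$$

Thus $p$ is the vector of intensities at which jump risk would be fairly priced, and $x'Ax$ is the least Brownian variance at which the exposures $x$ can be held. Let $\beta$ be the investor's discount rate.

ASSUMPTION 1 (*Bounds per source*). There is a constant $K\ge1$ such that:

(i) $\alpha_l,\bar\lambda_l,p_l\in[1/K,K]$ and $\bar z_l\le K$ for all $l$;

(ii) every row sum and every column sum of $D$ is at most $K$;

(iii) the eigenvalues of $A$ are at most $K$;

(iv) $r\ge0$ and $\beta\ge1/K$.

Nothing is assumed about $R^\perp$. Condition (iii) allows a Brownian factor common to all assets if jump-neutral positions can hedge it. It excludes a pervasive factor that cannot be hedged in this way.

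2.3. *The investor's problem.* A plan consists of a predictable consumption-wealth ratio $c_t\ge0$ and predictable weights $\omega_t$, locally integrable so that wealth $X_t$ is defined. Independent randomization is allowed. For a fixed $\vartheta\in(0,1/2]$, every jump must leave the investor with at least the fraction $\vartheta$ of his wealth:

$$
J'\omega_t\in\mathcal X=\{x:1+x_l\bar z_l\ge\vartheta\text{ for all }l\}. \tag{5}
$$

Normalize $X_0=1$. Since $\gamma>1$, maximizing expected power utility amounts to minimizing the *cost*

$$
E\int_0^\infty e^{-\beta t}(c_tX_t)^{1-\gamma}\,dt. \tag{6}
$$

A policy is $\varepsilon$-*optimal* if, from every initial state, its cost is at most $1+\varepsilon$ times the minimum. Its wealth-equivalent loss is then at most $\varepsilon/(\gamma-1)$.

Assumption 1, the limit (5) and $\gamma>1$ are in force throughout. The letter $C$ and the symbols $\lesssim$, $\asymp$, $O(\cdot)$ involve constants that depend only on $(\gamma,K,\vartheta)$. Products and roots of vectors are taken by coordinates. We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, and $\|\zeta\|_\lambda^2=\sum_l\lambda_l\zeta_l^2$. By (ii), $D$ and $D'$ have operator norm at most $K$ for both $|\cdot|$ and $|\cdot|_\infty$.

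2.4. *The constant-intensity problem.* Let

$$
q(x)=(\gamma-1)\Big(p'x+\frac\gamma2x'Ax\Big),\qquad \phi_l(x)=E(1+x_lZ_l)^{1-\gamma}-1,
$$

and, for a positive vector of intensities $\nu$,

$$
f(x,\nu)=q(x)+\nu'\phi(x),\qquad F(\nu)=\min_{x\in\mathcal X}f(x,\nu). \tag{7}
$$

Denote the unique minimizer by $x(\nu)$. The constant-intensity portfolio is

$$
\omega(\nu)=\Sigma^{-1}JA\,x(\nu)+\gamma^{-1}\Sigma^{-1}R^\perp.
$$

The jump-neutral term enters the cost only through the effective discount rate

$$
\rho=\beta+(\gamma-1)\Big(r+\frac1{2\gamma}R^{\perp\prime}\Sigma^{-1}R^\perp\Big).
$$

We measure mispricing by $\Psi(\nu)=\sum_l\psi(\nu_l-p_l)$, where $\psi(z)=\sqrt{1+z^2}-1\asymp\min(z^2,|z|)$. Note that

$$
\psi(y+z)\le2\psi(y)+2\psi(z),\qquad |\nabla\Psi|^2\le2\Psi,\qquad |\nabla\Psi|_\infty\le1,\qquad |\sqrt\nu-\sqrt p|^2\lesssim\Psi(\nu).
$$

Splitting the coordinates according to whether $|\lambda_l-p_l|\le1$ gives, with $\Psi=\Psi(\lambda)$ and $j=1,2$,

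$$
|\lambda|_\infty+|\lambda-p|\lesssim1+\Psi,\qquad
|\zeta'(\lambda-p)|\lesssim|\zeta|\sqrt\Psi+|\zeta|_\infty\Psi,\qquad
\sum_l\lambda_l^j\zeta_l^2\lesssim|\zeta|^2+\Psi^j|\zeta|_\infty^2. \tag{8}
$$

We also use the function $\Phi(t)=t-1-\gamma(t^{1/\gamma}-1)$, which satisfies $0\le\Phi(t)\lesssim(\sqrt t-1)^2$ for $t\ge0$.

LEMMA 1. *Let $\nu,\tilde\nu$ be positive vectors, $x=x(\nu)$ and $\phi=\phi(x)$.*

(a) *$-F(\nu)\asymp\Psi(\nu)$, with constants that do not depend on $\vartheta$.*

(b) *$|\phi|_\infty\lesssim1$. If $\min_l\nu_l\gtrsim1$, then $|\phi|^2\lesssim\Psi(\nu)$.*

(c) *We have*

$$
F(\tilde\nu)+\sum_l\tilde\nu_l\ \ge\ F(\nu)+\sum_l\nu_l+\gamma\sum_l\nu_l(1+\phi_l)\big[(\tilde\nu_l/\nu_l)^{1/\gamma}-1\big], \tag{9}
$$

$$
(x-x(\tilde\nu))'A(x-x(\tilde\nu))\ \lesssim\ f(x,\tilde\nu)-F(\tilde\nu)\ \lesssim\ |\sqrt{\tilde\nu}-\sqrt\nu|^2. \tag{10}
$$

PROOF. (a) Drop $x'Ax$, use Jensen's inequality $\phi_l(x)\ge(1+x_l)^{1-\gamma}-1$, and minimize over $x_l>-1$. This gives $-F(\nu)\le\sum_lp_l\Phi(\nu_l/p_l)\lesssim\Psi(\nu)$.

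Conversely, let $z=\nu-p$, and let $\tilde x_l$ be $b$ times the truncation of $z_l$ to $[-1,1]$, with $b\le1/(2K)$. Then $\tilde x\in\mathcal X$. Taylor's formula and Assumption 1(iii) give

$$
f(\tilde x,\nu)\le\sum_l\big[-(\gamma-1)z_l\tilde x_l+C(1+|z_l|)\tilde x_l^2\big].
$$

This is at most $-\Psi(\nu)/C$ for a small constant $b$.

(b) The first bound follows from (5). For a small constant $b$, the vector $\nu-b\phi$ is positive and $F(\nu-b\phi)\le f(x,\nu-b\phi)\le-b|\phi|^2$. By (a), $b|\phi|^2\lesssim\Psi(\nu)+b^2|\phi|^2$, which gives the second bound.

(c) For $\tilde x\in\mathcal X$, put $Y_l=1+x_lZ_l$ and $\tilde Y_l=1+\tilde x_lZ_l$. The first-order condition at $x$ is

$$
(p+\gamma Ax)'(\tilde x-x)\ \ge\ \sum_l\nu_lE\big[Y_l^{1-\gamma}(\tilde Y_l/Y_l-1)\big]. \tag{11}
$$

By convexity, $q(\tilde x)-q(x)$ is at least $\gamma-1$ times the left side. Apply Young's inequality $ty^{1-\gamma}+(\gamma-1)y\ge\gamma t^{1/\gamma}$ with $t=\tilde\nu_l/\nu_l$ and $y=\tilde Y_l/Y_l$ to obtain (9). Rearranged, (9) reads

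$$
f(x,\tilde\nu)-F(\tilde\nu)\le\sum_l\nu_l(1+\phi_l)\Phi(\tilde\nu_l/\nu_l).
$$

This gives the second inequality in (10). The first is strong convexity. ∎

## 3. Optimal policies under contagion.

3.1. *The scale of the consumption rate.* Let $g=\alpha(\bar\lambda-p)+Dp$ be the expected rate of change of the intensities when they equal $p$. Define

$$
\kappa_*=1+\rho+\|D\|_F+|g|^{2/3},\qquad \kappa(\lambda)=\kappa_*+\Psi(\lambda). \tag{12}
$$

To interpret the exponents, start from fair prices. After a short time $t$, mispricing is of order $\|D\|_F^2t+|g|^2t^2$. Its integral is therefore of order one by the time $1/(\|D\|_F+|g|^{2/3})$.

For a positive function $\ell$ on $\mathbb S$, let $\dot\ell$ be its derivative along the decay $d\lambda=\alpha(\bar\lambda-\lambda)\,dt$, and write

$$
\partial_l\ell(\lambda)=\ell(\lambda+d_l)-\ell(\lambda),\qquad h^\ell=1+\partial\ell/\ell,\qquad \mathcal A\ell=\dot\ell+\lambda'\partial\ell.
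$$

The Hamilton–Jacobi–Bellman equation for the minimal cost $L$ is

$$
\mathcal HL+\gamma L^{-1/\gamma}=0,\qquad\text{where }\ \mathcal H\ell=\mathcal A\ell/\ell+F(\lambda h^\ell)-\rho. \tag{13}
$$

We solve it by sub- and supersolutions, as Guasoni and Wang (2020) and Gutekunst, Herdegen and Hobson (2025) do for diffusive factors. The point here is to find barriers whose ratio does not depend on the dimension.

LEMMA 2. *There is a smooth function $k\asymp\kappa$ such that $-\mathcal H(k^{-j})\asymp\kappa$ for all $j\in[1,5\gamma]$, and*

$$
|\partial k|_\infty\lesssim1,\qquad |\mathcal Ak|+\|\partial k\|_\lambda^2\lesssim\kappa_*\kappa. \tag{14}
$$

*The constants do not depend on $\vartheta$.*

PROOF. With $z=\lambda-p$, set

$$
k=a\kappa_*+\Psi+b\,g'z/\kappa_*.
$$

Since $|g|_\infty\lesssim1$ and $|g|\le\kappa_*^{3/2}$, (8) gives $|g'z|/\kappa_*\lesssim\kappa$. Fix $b>0$ so small that the last term of $k$ is at most $\kappa/2$ in absolute value. Then $k\asymp a\kappa_*+\Psi$ for $a\ge1$. Until $a$ is chosen, constants do not depend on it.

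We have $|\nabla k|_\infty\lesssim1$ and $|\nabla k|^2\lesssim\kappa$. Also $\partial_lk=d_l'\nabla k+r_l$ with $0\le r_l\le|d_l|^2/2$. Hence $|\partial k|_\infty\lesssim1$ and $|\partial k|^2\lesssim\kappa+\|D\|_F^2$. By (8), $\|\partial k\|_\lambda^2\lesssim\kappa_*\kappa$ and $|\lambda\,\partial k|^2\lesssim\kappa^2$.

Next,

$$
\mathcal Ak=g'\nabla k+\nabla k'(D-\alpha)z+\sum_l\lambda_lr_l.
$$

The first term is $O(\kappa_*\kappa)$, and it is at least

$$
b|g|^2/\kappa_*-|g|\sqrt{2\Psi}\ \ge\ b|g|^2/(2\kappa_*)-\kappa_*\Psi/b.
$$

By (8), the second term is $O(\kappa)$ and the third is $O(\|D\|_F^2+\Psi)$. The second derivative of $\psi$ is bounded away from zero on $[-1,1+K]$, and at most $C\Psi$ indices $i$ have $|z_i|>1$. The third term is therefore at least

$$
C^{-1}\sum_{i:|z_i|\le1}\sum_lD_{il}^2\ \ge\ \|D\|_F^2/C-C\Psi.
$$

This proves (14), together with

$$
\mathcal Ak\ge B/C-C\kappa_*(1+\Psi),\qquad B=|g|^2/\kappa_*+\|D\|_F^2.
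$$

Now let $\ell=k^{-j}$. For large $a$ we have $h^\ell_l-1=-j\,\partial_lk/k+O((\partial_lk/k)^2)$. Thus

$$
\mathcal A\ell/\ell=-j\mathcal Ak/k+O(\kappa^2/k^2),\qquad |\lambda h^\ell-\lambda|^2\lesssim\kappa^2/k^2\lesssim(1+\Psi)/a.
$$

By Lemma 1(a), $-\mathcal H\ell\lesssim\kappa$ and

$$
-\mathcal H\ell\ \ge\ (B/k+\Psi)/C+\rho-C(1+\Psi)/a.
$$

Since $\rho\ge1/K$, a large constant $a$ gives $-\mathcal H\ell\gtrsim1+\rho+\Psi+B/\kappa$. If $1+\rho+\Psi\ge\kappa/2$, we are done. Otherwise $\|D\|_F+|g|^{2/3}\ge\kappa/2$, and then $B\gtrsim\kappa^2$. ∎

3.2. *Existence and verification.*

THEOREM 1. *Under Assumption 1, (5) and $\gamma>1$, the minimal cost $L$ solves (13). With $h=h^L$ and $w=h-1$, an optimal policy is*

$$
c^*(\lambda)=L(\lambda)^{-1/\gamma}\asymp\kappa(\lambda),\qquad \omega^*(\lambda)=\omega\big(\lambda(1+w(\lambda))\big). \tag{15}
$$

*Moreover, $h_l\asymp1$ for every $l$.*

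PROOF. By Lemma 2, a small multiple $\ell_-$ of $k^{-\gamma}$ makes the left side of (13) nonnegative, and a large multiple $\ell_+$ makes it nonpositive. Write (13) as $\dot L+\mathcal G[L]=0$, where

$$
\mathcal G[\ell](\lambda)=\min_{x\in\mathcal X}\Big\{\Big(q(x)-\rho-\sum_l\lambda_l\Big)\ell(\lambda)+\sum_l\lambda_l(1+\phi_l(x))\ell(\lambda+d_l)\Big\}+\gamma\ell(\lambda)^{1-1/\gamma}.
$$

This is nondecreasing in the values $\ell(\lambda+d_l)$ and locally Lipschitz in $\ell(\lambda)$. Choose a continuous $M(\lambda)\ge1$ that makes $\mathcal G[\ell]+M\ell$ monotone in $\ell\in[\ell_-,\ell_+]$. Let $\lambda(t)$ be the decay path from $\lambda$, which is bounded. The map

$$
\ell\ \longmapsto\ \int_0^\infty e^{-\int_0^tM(\lambda(s))ds}\,(\mathcal G[\ell]+M\ell)(\lambda(t))\,dt
$$

is monotone and preserves $[\ell_-,\ell_+]$. Its iterates from $\ell_+$ decrease to a measurable fixed point $L\asymp\kappa^{-\gamma}$. This function is absolutely continuous along decay paths and solves (13) there. By (14), $h_l\asymp1$.

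Consider a plan with consumption ratio $c$, exposures $x$ and $\omega^\perp=\gamma^{-1}\Sigma^{-1}R^\perp$. By Itô's formula and (13), the relative drift of $e^{-\beta t}X_t^{1-\gamma}L(\lambda_t)$ is $\xi-c^{1-\gamma}/L$, where

$$
\xi=c\,\Phi(c^{-\gamma}/L)+f(x,\lambda h)-F(\lambda h)\ \ge0. \tag{16}
$$

Under (15) we have $\xi=0$. The process is then $L(\lambda_0)\exp(-\int_0^tc^*ds)$ times a positive local martingale. As a density, that local martingale gives $W$ the drift $(1-\gamma)\sigma'\omega^*$ and gives $N$ the intensities

$$
\lambda(1+\chi),\qquad 1+\chi=h\,\big(1+\phi(x(\lambda h))\big)\le C.
$$

The coefficients are bounded up to any fixed number of jumps. The new total intensity grows at most linearly in the number of jumps, so there is no explosion and the density is a martingale.

Let $Q$ denote the new law, together with a killing time $\tau$ of rate $c^*(\lambda_t)$. This is the consumption analogue of the myopic probability of Guasoni and Robertson (2012). For every nonnegative optional process $\zeta$,

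$$
L(\lambda_0)\,E^Q\zeta_\tau=E\int_0^\infty e^{-\beta t}(c_t^*X_t^*)^{1-\gamma}\zeta_t\,dt. \tag{17}
$$

In particular, (15) has cost $L$.

Take any other plan $(c,\omega)$, with wealth $X$. By (3), $R-\gamma\Sigma\omega^*=-J(p+\gamma Ax(\lambda h))$. Hence (11), with $\nu=\lambda h$, says that the relative $Q$-drift of $X/X^*$ is at most $c^*-c$. With $Y_t=e^{-\int_0^tc^*ds}X_t/X_t^*$, the process $Y_t+\int_0^tc_sY_s\,ds$ is then a nonnegative local supermartingale. Therefore

$$
E^Q\big[c_\tau X_\tau/(c_\tau^*X_\tau^*)\big]\le1. \tag{18}
$$

By (17) and Jensen's inequality, the cost of this plan is at least $L(\lambda_0)$. ∎

REMARK. Suppose that $A$ is diagonal and $Z_l\equiv1$. If $x_l(\nu)<0$, the first-order condition gives $(1+x_l)^{-\gamma}\le p_l/\nu_l$. The bound $h_l\gtrsim1$ does not depend on $\vartheta$. So for $\vartheta$ below a constant that depends only on $(\gamma,K)$, the limit (5) never binds, and (11) holds for all solvent exposures. In this case our results also cover the problem without a position limit.

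**4. The hedging demand in a large market.** The vector $w$ in (15) contains the whole effect of future contagion on the portfolio. It has $m$ coordinates, yet its total size is bounded.

THEOREM 2. *Suppose that Assumption 1, (5) and $\gamma>1$ hold.*

(a) *In every state, $\|w\|_\lambda\le C$ and $(\omega^*(\lambda)-\omega(\lambda))'\Sigma(\omega^*(\lambda)-\omega(\lambda))\le C$.*

(b) *For each $\varepsilon\in(0,1)$ there is an explicit subspace $\bar V\subset\mathbb R^m$, independent of the state and of dimension at most $C\varepsilon^{-3}$, with the following property. If $\bar w$ is the Euclidean projection of $w$ on $\bar V$, then consuming at the rate $c^*$ and holding $\omega(\lambda(1+\bar w))$ is $\varepsilon$-optimal. If $\kappa_*\ge C/\varepsilon$, one can take $\bar V=\{0\}$.*

The proof occupies the rest of this section.

4.1. *The effective horizon.* By (17), the law of $\tau$ records the dates at which the optimal cost is incurred. Let $\Upsilon=\int_0^\tau|\chi(\lambda_t)|^2dt$.

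LEMMA 3. *From any initial state $\lambda$, $E^Q\tau^i\lesssim\kappa(\lambda)^{-i}$ for $i=1,\dots,4$, and $E^Qe^{\Upsilon/C}\le2$.*

PROOF. Let $\mathcal A^Q$ be the generator of $\lambda$ under $Q$ before killing. Put $\ell=k^{-\gamma(1+i)}$ and $U=(\ell/L)^{1/\gamma}\asymp\kappa^{-i}$. Inequality (9), with $\nu=\lambda h$ and $\tilde\nu=\lambda h^\ell$, gives

$$
\gamma\mathcal A^QU/U\le\mathcal H\ell-\mathcal HL=\mathcal H\ell+\gamma c^*.
$$

By Lemma 2, $(\mathcal A^Q-c^*)U\le-\kappa^{1-i}/C$. Hence $E^Q\int_0^\tau\kappa(\lambda_t)^{1-i}dt\lesssim\kappa^{-i}$. The moment bounds follow by induction from the Markov identity

$$
E^Q\tau^i=i\,E^Q\int_0^\tau E^Q_{\lambda_t}[\tau^{i-1}]\,dt.
$$

For the second claim, let $\nu=\lambda h$ and $x=x(\nu)$. Use (11) with $\tilde x=0$, then $1-1/y\le\log y$, and then Jensen's inequality for $t\log t$:

$$
q(x)\le(\gamma-1)\sum_l\nu_lE[Y_l^{1-\gamma}\log Y_l]\le-\sum_l\nu_l(1+\phi_l)\log(1+\phi_l).
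$$

Equation (13) says that $\dot L/L=\rho-\gamma c^*-q(x)-\lambda'\chi$. Since $-1\le\chi_l\le C$, it follows that

$$
\mathcal A^Q\log L\ \ge\ \sum_l\lambda_l\big[(1+\chi_l)\log(1+\chi_l)-\chi_l\big]-\gamma c^*\ \ge\ |\chi|^2/C-\gamma c^*.
$$

We have $E^Q\int_0^\tau c^*dt=1$ and $E^Q[1/c_\tau^*]=E^Q\tau$. Also $\log L$ is bounded above. Localization and the inequalities of Fatou and Jensen therefore give

$$
E^Q\Upsilon/C\le\gamma+\gamma E^Q\log(c_0^*/c_\tau^*)\le\gamma+\gamma\log(c_0^*E^Q\tau)\lesssim1.
$$

Khas'minskii's lemma [see Fitzsimmons and Pitman (1999)] states that a nonnegative continuous additive functional whose mean is at most $1/2$ from every state has exponential moment at most $2$. This finishes the proof. ∎

4.2. *Sensitivity to the initial intensities.* A change in $\lambda_0$ changes the probabilities of the paths, but not the set of feasible plans. We use this to compare the values at two states.

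LEMMA 4. *There is a vector $v(\lambda)$ with $|v|^2\lesssim1/\kappa(\lambda)$ such that, whenever $\lambda,\lambda+\delta\in\mathbb S$ and $|\delta|\le K$,*

$$
|\log L(\lambda+\delta)-\log L(\lambda)-\delta'v(\lambda)|\lesssim|\delta|^2/\kappa(\lambda). \tag{19}
$$

PROOF. Along the same path of $N$, the intensities started from $\lambda+\delta$ and $\lambda$ differ by $\delta(t)=e^{-\alpha t}\delta$. The likelihood ratio of the two laws is therefore $\Lambda=\mathcal E e^I$. Here $\mathcal E$ is the stochastic exponential of the $Q$-martingale $M$, and

$$
M_t=\sum_l\int_0^t\frac{\delta_l(s)}{\lambda_{l,s-}}\big(dN_{l,s}-\lambda_{l,s}(1+\chi_{l,s})\,ds\big),\qquad I_t=\int_0^t\delta(s)'\chi_s\,ds.
$$

From now on these processes are evaluated at $\tau$.

Use the plan that is optimal at $\lambda$ in the market started at $\lambda+\delta$. By (17), $L(\lambda+\delta)\le L(\lambda)E^Q\Lambda$. For the plan $(c,X)$ that is optimal at $\lambda+\delta$, (17) gives

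$$
L(\lambda+\delta)=L(\lambda)\,E^Q\big[\Lambda\,(cX/c^*X^*)^{1-\gamma}\big].
$$

Jensen's inequality and (18) then yield

$$
E^Q\log\Lambda\ \le\ \log L(\lambda+\delta)-\log L(\lambda)\ \le\ E^Q\Lambda-1.
$$

Let $v=E^Q\int_0^\tau e^{-\alpha t}\chi_t\,dt$. Then $E^QI=\delta'v$, and $|v|^2\le E^Q\tau\,E^Q\Upsilon\lesssim1/\kappa$.

The jumps of $M$ lie in $[-1+1/C,C]$, and $d\langle M\rangle\lesssim|\delta|^2e^{-2t/K}dt$. So $\sup_t\mathcal E_t$ has bounded moments of every fixed order. Lemma 3 then gives

$$
-E^Q\log\mathcal E\lesssim|\delta|^2/\kappa,\qquad E^Q(\mathcal E-1)^2\lesssim|\delta|^2E^Q[\tau\sup_t\mathcal E_t^2]\lesssim|\delta|^2/\kappa.
$$

The first of these proves the lower bound in (19).

Next, $I^2\le|\delta|^2\min(\tau,K)\Upsilon$. By Lemma 3, $E^QI^4\lesssim|\delta|^4/\kappa^2$, and $e^{|I|}$ has bounded moments of every fixed order. Hölder's inequality now gives the upper bound:

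$$
E^Q\Lambda-1-E^QI=E^Q[(\mathcal E-1)I]+E^Q[\mathcal E(e^I-1-I)]\lesssim|\delta|^2/\kappa.\qquad∎
$$

4.3. *The directions that need hedging.* Taking $\delta=d_l$ in (19) gives

$$
w_l=d_l'v+O(|d_l|^2/\kappa).
$$

Also, (19) shows that $C|\lambda|^2\pm\log L$ are both convex, so $\log L$ has a $C$-Lipschitz gradient. Using $\|D\|_F\le\kappa$ and (8), we conclude that

$$
|w|_\infty^2\lesssim1/\kappa,\qquad |w|+\|w\|_\lambda\lesssim1,\qquad |w(\tilde\lambda)-w(\lambda)|\lesssim\|D\|_F|\tilde\lambda-\lambda|. \tag{20}
$$

For $\mu>0$, let $\bar V_\mu$ be spanned by the eigenvectors of $D'D$ with eigenvalue above $\mu$, and by the coordinate vectors of the sources with $|d_l|^2>\mu$. The squared distance from $D'v$ to $\bar V_\mu$ is at most $\mu|v|^2$. The squared distance from the remainder $w-D'v$ is at most $C\mu\|D\|_F^2/\kappa^2$. Hence

$$
\dim\bar V_\mu\le2\|D\|_F^2/\mu,\qquad \operatorname{dist}(w,\bar V_\mu)^2\lesssim\mu. \tag{21}
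$$

PROOF OF THEOREM 2. Part (a) follows from (20), (10) and (4).

For (b), (10) shows that the policy has $\xi\lesssim\|w-\bar w\|_\lambda^2$ in (16), provided that $1+\bar w_l\gtrsim1$. If $\kappa_*\ge C/\varepsilon$, take $\bar w=0$. Then $\xi\lesssim1\lesssim c^*/\kappa_*$. Otherwise take $\bar V=\bar V_\mu$ with $\mu=\varepsilon/C$. Its dimension is $O(\varepsilon^{-3})$. By (21), $1+\bar w_l\gtrsim1$ and $\xi\lesssim\mu\kappa\lesssim\mu c^*$.

In both cases the constants can be chosen so that $\xi\le\varepsilon c^*/2$. The sum of $(1+\varepsilon)e^{-\beta t}X_t^{1-\gamma}L(\lambda_t)$ and the accumulated cost is then a nonnegative local supermartingale. This proves $\varepsilon$-optimality. ∎

4.4. *Examples.* Suppose that each source excites at least one source by a fixed amount, as in a supply chain. Then $\|D\|_F$ is of order $\sqrt m$, and the undistorted portfolio $\omega(\lambda_t)$, with optimal consumption, loses only $O(m^{-1/2})$. If $R^{\perp\prime}\Sigma^{-1}R^\perp$ is of order $n$, as in the large markets of Aït-Sahalia, Cacho-Diaz and Hurd (2009), it loses $O(1/n)$.

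Suppose instead that a few strongly exciting sources sit among many diffuse ones, and that prices are nearly fair on average. Then $\kappa_*$ can stay bounded as the market grows, and Theorem 2 gives no reason to neglect $w$. The next section computes the policy to any accuracy in all of these cases.

**5. Computing the optimal policy.** An *elementary step* is one of the following:

- a simulation of (2) from a state $\lambda$ over a time at most $1/\kappa(\lambda)$;
- a solution of the static problem (7);
- a projection on a subspace of $\mathbb R^m$, or on the explicit convex set $\mathcal W(\lambda)$ defined below.

By Lemma 5 below, each simulated path has $O(m)$ jumps in expectation. It can be sampled exactly by thinning. The other steps are standard convex problems in $m$ variables, which we treat as solved exactly. The matrices in (3) and the eigenvectors of $D'D$ are computed once.

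THEOREM 3. *Suppose that Assumption 1, (5) and $\gamma>1$ hold, and let $\varepsilon\in(0,1)$. There is a randomized $\varepsilon$-optimal policy that revises its consumption ratio and portfolio weights at intervals $\Delta/\kappa(\lambda)$, with $\Delta\ge\varepsilon^C/C$, and that computes each revision in at most*

$$
C\varepsilon^{-C}
$$

*elementary steps. The constant $C$ depends only on $(\gamma,K,\vartheta)$.*

*At any given state, $L(\lambda)$ can be estimated with relative mean square error $\varepsilon$ in $C\varepsilon^{-C}$ steps. Weights $\hat\omega$ with $E(\hat\omega-\omega^*)'\Sigma(\hat\omega-\omega^*)\le\varepsilon$ can be computed in $C(\kappa(\lambda)/\varepsilon)^C$ steps.*

5.1. *Piecewise constant policies.* By Theorem 1 and (20), there is a constant $C_0$ such that, in every state, $L\kappa^\gamma\in[1/C_0,C_0]$ and

$$
w\in\mathcal W(\lambda)=\{\hat w:\|\hat w\|_\lambda\le C_0,\ 1+\hat w_l\ge1/C_0\text{ for all }l\}.
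$$

An *action* at $\lambda$ is a pair $(\ell,\hat w)$ with $\ell\kappa^\gamma\in[1/C_0,C_0]$ and $\hat w\in\mathcal W(\lambda)$. It prescribes the consumption ratio $c=\ell^{-1/\gamma}$ and the weights $\omega(\nu)$, where $\nu=\lambda(1+\hat w)$, for a period of length $T=\Delta/\kappa(\lambda)$. Splitting the coordinates as in (8) shows that $\Psi(\nu)\lesssim\kappa(\lambda)$.

Let $x=x(\nu)$. Given $N$, the conditional mean of $e^{-\beta t}X_t^{1-\gamma}$ is the explicit quantity

$$
\Theta_t=e^{((\gamma-1)c+q(x)-\rho)t}\prod_l(1+\phi_l(x))^{N_{l,t}}.
$$

We write $\kappa,L,w$ for values at the start of the period, and $\kappa_t,L_t,w_t$ for values at $\lambda_t$. Define

$$
G_t=\Theta_tL_t/L,\qquad G=G_T,\qquad \Gamma=\frac{c^{1-\gamma}}L\int_0^T\Theta_t\,dt.
$$

Thus $\Gamma$ is the cost of the period and $G$ is the minimal continuation cost, both relative to $L$. The *regret* of the action is $E[\Gamma+G]-1$.

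LEMMA 5. *There is a constant $\Delta_0\in(0,1/2]$ such that, for $\Delta\le\Delta_0$, every state, every action and $t\le T$,*

$$
|EG_t-1|+E(G_t-1)^2+E(L_t/L-1)^2\lesssim\Delta,\qquad E\Gamma\asymp\Delta,\qquad E\Gamma^2\lesssim\Delta^2, \tag{22}
$$

$$
E|\lambda_t-\lambda|^2\lesssim\kappa\Delta,\qquad E|w_t-w|^2\lesssim\kappa^3\Delta, \tag{23}
$$

$$
0\le E[\Gamma+G]-1\lesssim\Delta\big[(\ell/L-1)^2+\|\hat w-w\|_\lambda^2/\kappa+\Delta^{1/4}\big]. \tag{24}
$$

*Moreover, $\Theta_t$, $\kappa_t/\kappa$ and $\kappa/\kappa_t$ have bounded moments up to any order fixed in advance, on which $\Delta_0$ may depend.*

PROOF. Call a process *tame* if it has such moment bounds on $[0,T]$. Only finitely many orders will be used.

By Lemma 1 and (8), $f(x,\lambda_t)+\|\phi(x)\|_{\lambda_t}^2\lesssim\kappa+\kappa_t$. Let $\theta_t=2-C_1\kappa t$, and take $\Delta_0\le1/C_1$, so that $\theta_t\in[1,2]$. For an integer $j\ge1$, the relative jump of $\Theta_t^j\exp(\theta_tk(\lambda_t)/\kappa)$ at source $l$ is

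$$
j\phi_l+\theta_t\,\partial_lk/\kappa+O\big(\phi_l^2+(\partial_lk/\kappa)^2\big).
$$

By (14) and $\kappa_*\le\kappa$, the relative drift of this process is at most $C(\kappa+\kappa_t)-C_1k(\lambda_t)$. For large $C_1$ this is at most $C\kappa$, so the mean of the process is bounded on $[0,T]$. Thus $\Theta_t$ and $\kappa_t/\kappa$ are tame. Next, (14) gives $\mathcal Ak^{-j}\lesssim\kappa_*k^{-j}$. By Gronwall's inequality, $\kappa/\kappa_t$ is tame. So are $L_t/L$, $L/L_t$ and $G_t$.

By (10), $\xi_t/\kappa$ is tame. By (13), (16) and (20), the drift and the rate of predictable quadratic variation of each of $G_t$, $L_t/L$ and $L/L_t$ are bounded by $\kappa$ times a tame process. Each therefore has mean $1+O(\Delta)$ and mean square distance $O(\Delta)$ from $1$. In particular $E\Theta_t=1+O(\sqrt\Delta)$. Since $c^{1-\gamma}/L\asymp\kappa$, (22) follows.

The drift of $\lambda_t$ is $g+(D-\alpha)(\lambda_t-p)$, whose norm is $O(\kappa_t^{3/2})$. The quadratic variation of $\lambda_t$ grows at the expected rate $\sum_l\lambda_{l,t}|d_l|^2\lesssim\kappa_t^2$. This gives the first bound in (23), and (20) gives the second.

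Finally, the regret equals $E\int_0^TG_t\xi_t\,dt\ge0$. By Cauchy–Schwarz, $E[G_t\xi_t]\le E\xi_t+C\kappa\sqrt\Delta$. By (10) and (16),

$$
\xi_t\lesssim\kappa(\ell/L-1)^2+\kappa(L/L_t-1)^2+|\lambda_t-\lambda|^2+\|\hat w-w\|_\lambda^2+\|w_t-w\|_\lambda^2.
$$

By (8) and (20), the last term is $O(1+\kappa/\kappa_t)$. By (23), its mean is also $O(\kappa^4\Delta)$. Since $\min(1,\kappa^4\Delta)\le\kappa\Delta^{1/4}$, (24) follows. ∎

A $\Delta$-*policy* draws an action at the start of each period, from a distribution that depends on the current state, using fresh randomness. From now on, expectations include this draw. The periods cover the whole time axis because $\lambda_t$ is locally bounded.

Let $V$ be the cost of such a policy, and call $e=V/L-1\ge0$ its *error*. With $\mathcal PU(\lambda)=E[G\,U(\lambda_T)]$, we have $V/L=\sum_{j\ge0}\mathcal P^j(E\Gamma)$. Consequently,

$$
U\ge0\ \text{ and }\ E\Gamma+\mathcal PU\le U\quad\Longrightarrow\quad V/L\le U. \tag{25}
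$$

LEMMA 6. *Let $\varepsilon\le1/C$. Suppose that there is a function $H$ with $0\le H\le\varepsilon$ such that, in every state, the expected regret of a $\Delta$-policy is at most $\varepsilon\Delta+\mathcal PH-H$. Then $e\lesssim\varepsilon$.*

PROOF. For $U=(1+C_2\varepsilon)(1-H)$, the hypothesis gives

$$
E\Gamma+\mathcal PU\le U+(1+C_2\varepsilon)\varepsilon\Delta-C_2\varepsilon E\Gamma.
$$

Since $E\Gamma\gtrsim\Delta$, the right side is at most $U$ when $C_2$ is large and $C_2\varepsilon\le1$. Apply (25). ∎

5.2. *Estimating the distortion.* Let $\pi$ be a $\Delta$-policy with error at most $\eta\le1$, and let $s\le\Delta_0$. A *rollout* of $\pi$ simulates $\lceil C\log(2/s)/\Delta\rceil$ periods and returns the accumulated cost $\hat V$. This cost is computed from the factors $\Theta$, so $L$ need not be known.

We have $\mathcal P(V/L)=V/L-E\Gamma\le(1-\Delta/C)V/L$. Also $EG^2\le1+C\Delta$ by (22). Hence

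$$
V-sL\le E\hat V\le V,\qquad E\hat V^2\le s^{-C}L^2. \tag{26}
$$

The following procedure uses $\pi$ to select an action at $\lambda$. We call $s$ its *lookahead*.

1. Simulate $M$ independent paths of (2) of length $T=s/\kappa$. For each path, record $\tilde N=N_T-\int_0^T\lambda_t\,dt$, and run one rollout $\hat V$ of $\pi$ from $\lambda_T$.
2. Let $\ell$ be the average of the $\hat V$, truncated to the interval allowed for actions.
3. If $\kappa>s^{-1/5}$, set $\hat w=0$. Otherwise, let $y$ be the average of the vectors $(\hat V\tilde N_l/(T\lambda_l))_l$. Project $y/\ell$ on $\bar V_\mu$, with $\mu=s^{1/5}$, and then on $\mathcal W(\lambda)$, both times in the norm $\|\cdot\|_\lambda$. The result is $\hat w$.

LEMMA 7. *Let $\varsigma^2(\lambda)=E(e(\lambda_T)-e(\lambda))^2$, where $e$ is the error of $\pi$. For $M=\lceil s^{-C}\rceil$ with $C$ large enough,*

$$
E\big[(\ell/L-1)^2+\|\hat w-w\|_\lambda^2/\kappa\big]\lesssim\eta^2+\varsigma^2/s+s^{1/5}. \tag{27}
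$$

PROOF. We use Lemma 5 with $s$ in place of $\Delta$. By (22) and (26), the average in step 2 has relative bias $O(\eta+\sqrt s)$ and relative variance $O(s^{-C}/M)$. Truncation does not increase the distance to $L$, so $E(\ell/L-1)^2\lesssim\eta^2+s$. If $\kappa>s^{-1/5}$, (27) now follows from $\|w\|_\lambda\lesssim1$.

Suppose that $\kappa\le s^{-1/5}$, and let $\Pi$ be the projection on $\bar V_\mu$. Since $w\in\mathcal W(\lambda)$ and $\ell\asymp L$,

$$
\|\hat w-w\|_\lambda\lesssim|\ell/L-1|+\|\Pi w-w\|_\lambda+\|\Pi(y-Ey)\|_\lambda/L+\|Ey/L-w\|_\lambda.
$$

By (21), $\|\Pi w-w\|_\lambda^2\lesssim\kappa s^{1/5}$. It remains to bound the sampling error and the bias.

*Sampling error.* Let $\|\zeta\|_\lambda=1$. The martingale $\zeta'\tilde N$ has bounded jumps and predictable quadratic variation $O(\int_0^T\kappa_t\,dt)$. Its fourth moment is therefore bounded. By (26) and tameness, $E[\hat V^2(\zeta'\tilde N)^2]\lesssim s^{-C}L^2$. Sum this over an orthonormal basis of $\bar V_\mu$, which has at most $2s^{-3/5}$ elements, and use $1/T\le s^{-6/5}$. We get

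$$
E\|\Pi(y-Ey)\|_\lambda^2/L^2\lesssim s^{-C}/M,
$$

which is at most $s$ when the exponent in $M$ is large enough.

*Bias.* The variables $\tilde N_l$ are centered and orthogonal. Each coordinate of the drift of $\lambda_t$ is $O(\kappa_t)$, so $E\tilde N_l^2=T\lambda_l(1+O(s))$. For a random variable $U$, put $B[U]=(E[U\tilde N_l]/(T\lambda_l))_l$. Then $B[1]=0$, and Bessel's inequality gives

$$
\|B[U]\|_\lambda^2/\kappa\lesssim EU^2/s. \tag{28}
$$

Also $B[w'\tilde N]_l=w_l(1+O(s))$. By (26),

$$
Ey/L=B\big[(1+e(\lambda))(1+w'\tilde N+U_1)+U_2\big],
$$

where

$$
U_1=L_T/L-1-w'\tilde N,\qquad U_2=(L_T/L)\big(e(\lambda_T)-e(\lambda)+O(s)\big).
$$

By (22), $EU_2^2\lesssim\varsigma^2+\eta^2s+s^2$.

The drift part of $U_1$ has second moment $O(s^2)$. Its martingale part has the integrand $\zeta_t=L_tw_t/L-w$. The norm $|\zeta_t|$ is tame, and $E|\zeta_t|^2\lesssim\kappa^3s$ by (22) and (23). By Cauchy–Schwarz,

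$$
EU_1^2\lesssim s^2+\int_0^TE[\kappa_t|\zeta_t|^2]\,dt\lesssim s^2+s(\kappa^3s)^{1/2}\lesssim s^{6/5}.
$$

Inserting these bounds in (28) proves (27). ∎

5.3. *Squaring the error.* The direct bound $\varsigma\le\eta$ in (27) does not show any improvement on $\eta$. The improvement comes from the fact that a policy's error is the expected sum of its future regrets. This forces the error to fluctuate little from one period to the next, on average.

LEMMA 8. *Let $\pi$ be a $\Delta$-policy with error at most $\eta$, where $\eta,\Delta\le1/C$.*

(a) *For $\tilde\Delta\le\eta$, the $\tilde\Delta$-policy that selects its actions as in Section 5.2 with lookahead $\eta$ has error $O(\eta^{1/5})$.*

(b) *The $\Delta$-policy that selects its actions with lookahead $\Delta$ has error $O(\eta^2+\Delta^{1/5})$.*

PROOF. (a) By (24), (27) and $\varsigma\le\eta$, the expected regret is $O(\tilde\Delta\eta^{1/5})$. Apply Lemma 6 with $H=0$.

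(b) Let $G,\mathcal P$ refer to $\pi$, and let $\tilde G,\tilde{\mathcal P}$ refer to the new policy. The investor does not affect (2), so $\lambda_T$ has the same law under both. Write $\delta=e(\lambda_T)-e(\lambda)$, so that $E\delta^2=\varsigma^2$.

The function $e-\mathcal Pe$ is the expected regret of $\pi$, which is nonnegative. Hence $E[G\delta]\le e\,(1-EG)$. By (22),

$$
E\delta=E[G\delta]-E[(G-1)\delta]\le C\eta\Delta+C\sqrt\Delta\,\varsigma.
$$

Let $H=(\eta-e)^2$. Its increment is $H(\lambda_T)-H=\delta^2-2(\eta-e)\delta$, which is at most $2\eta|\delta|$ in absolute value. Therefore

$$
\begin{aligned}
\tilde{\mathcal P}H-H&=E[H(\lambda_T)-H]+H\,(E\tilde G-1)+E\big[(\tilde G-1)(H(\lambda_T)-H)\big]\\
&\ge\varsigma^2-C\eta\sqrt\Delta\,\varsigma-C\eta^2\Delta\ \ge\ \varsigma^2/2-C\eta^2\Delta.
\end{aligned}
$$

By (24) and (27), the expected regret of the new policy is thus at most

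$$
C\Delta(\eta^2+\Delta^{1/5})+C(\tilde{\mathcal P}H-H).
$$

Since $0\le H\le\eta^2$, Lemma 6 applies with a constant multiple of $H$. ∎

5.4. *A starting policy.* Lemma 8 needs an initial error below a fixed constant. Sparse sampling, in the manner of Kearns, Mansour and Ng (2002), provides one.

LEMMA 9. *For each $\eta_0>0$ there is a $\Delta$-policy with error at most $\eta_0$, where $\Delta$ and the number of elementary steps per decision depend only on $(\eta_0,\gamma,K,\vartheta)$.*

PROOF. Fix a small $\Delta$. Restrict $\ell\kappa^\gamma$ to a grid of mesh $\Delta$. If $\|D\|_F>\Delta^{-1/5}$, restrict $\hat w$ to $0$. Otherwise, take a Euclidean $\Delta$-net of a ball of radius $C$ in $\bar V_\mu$, with $\mu=\Delta^{1/5}$, and restrict $\hat w$ to its projection on $\mathcal W(\lambda)$.

By (21), the number of these actions is bounded in terms of $(\Delta,\gamma,K,\vartheta)$. By (20), (21) and (24), in every state one of them has regret $O(\Delta^{6/5})$.

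Let $\mathcal TU=\min E[\Gamma+G\,U(\lambda_T)]$, with the minimum taken over these actions. As in Lemma 6, $\mathcal T(1+C\Delta^{1/5})\le1+C\Delta^{1/5}$. So $U_j=\mathcal T^j0$ increases to a fixed point $U\le1+C\Delta^{1/5}\le2$. By concavity, for $\theta\in[0,1]$,

$$
\mathcal T(\theta U)\ge\theta U+(1-\theta)\mathcal T0\ge\big(\theta+(1-\theta)\Delta/C\big)U.
$$

It follows that $U-U_j\le2(1-\Delta/C)^j$.

The quantity $LU_j$ is the value of a $j$-period problem and can be estimated by nested simulation. Suppose that $U_i$ can be estimated with root mean square error $\delta$ in every state. By (22), an average over $M$ paths estimates $E[\Gamma+GU_i(\lambda_T)]$ with root mean square error $O(\delta+M^{-1/2})$. Taking the minimum multiplies this error by at most the number of actions. By induction, any fixed accuracy at any fixed depth takes a bounded number of steps.

Choose the depth and the accuracy so that the action with the smallest estimate satisfies $E\Gamma+\mathcal PU\le U+\Delta^2$. Then $(1+C\Delta)U$ satisfies the hypothesis of (25). The error of the resulting policy is $O(\Delta^{1/5})$, which is at most $\eta_0$ for small $\Delta$. ∎

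5.5. *The total number of steps.*

PROOF OF THEOREM 3. Fix a sufficiently small constant $\eta_0\le1/2$, and put $\eta_i=\eta_0^{2^i}$. Lemma 9 provides a policy $\pi_0$ with error at most $\eta_0$.

Given $\pi_i$ with error at most $\eta_i$, apply Lemma 8(a) with $\tilde\Delta=\eta_i^{15}$. Then apply Lemma 8(b) four times. The successive errors are at most constant multiples of

$$
\eta_i^{1/5},\qquad\eta_i^{2/5},\qquad\eta_i^{4/5},\qquad\eta_i^{8/5},\qquad\eta_i^3.
$$

For small $\eta_0$, every application is permitted, and the last policy $\pi_{i+1}$ has error at most $\eta_i^2=\eta_{i+1}$.

In each of these five constructions, a decision uses at most $\eta_i^{-C}$ rollouts of the preceding policy. Each rollout has at most $\eta_i^{-C}$ periods. If $\mathcal N_i$ bounds the number of elementary steps in a decision of $\pi_i$, then $\mathcal N_{i+1}\le\eta_i^{-C}\mathcal N_i$. Therefore

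$$
\mathcal N_i\le\mathcal N_0\,\eta_0^{-C(2^i-1)}\le\mathcal N_0\,\eta_i^{-C}.
$$

Stop at the first $i$ with $\eta_i\le\varepsilon$. Then $\eta_i\ge\min(\eta_0,\varepsilon^2)$, which proves the first assertion.

For the other two, take a policy with error at most $\eta$ and run the procedure of Section 5.2 once, with lookahead $\eta$. By (27), $E(\ell/L-1)^2\lesssim\eta^{1/5}$. By (27), (10) and (4), the weights $\hat\omega=\omega(\lambda(1+\hat w))$ satisfy

$$
E(\hat\omega-\omega^*)'\Sigma(\hat\omega-\omega^*)\lesssim\kappa\,\eta^{1/5}.
$$

Take $\eta=(\varepsilon/C)^5$ and $\eta=(\varepsilon/(C\kappa))^5$, respectively. ∎

**6. Conclusions.** Under Assumption 1 and a limit on losses from a single jump, contagion does not bring a curse of dimensionality to the consumption-portfolio problem of an investor with $\gamma>1$. He holds the constant-intensity portfolio at intensities whose total distortion is bounded. The number of simulations and static problems needed for a nearly optimal decision is polynomial in the accuracy and does not grow with the market.

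The solution is an algorithm and not a closed form. Its constants are large, and we make no claim about practical running times. Four extensions remain open.

1. For a nondiagonal $A$ or random jump sizes, our proof needs the limit (5), which keeps the intensities under $Q$ comparable to the true ones.
2. An unhedgeable Brownian factor common to all sources violates Assumption 1(iii) as $m$ grows. Mispricing along that factor is hard to exploit, so the scale (12) would have to be changed.
3. The argument uses consumption in an essential way, since consumption is what shortens the horizon when opportunities are plentiful. It does not cover utility from terminal wealth, or $\gamma<1$.
4. With long-memory excitation, the state is a whole curve of future intensities. A change in that curve is still only a change of measure, so the approach of Section 4.2 may remain useful.
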